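\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\Di}{\mathrm{Disk}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Exact Linear Convergence Rates of Davis--Yin Splitting\\ for Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi and Ryu obtained linear rates for Davis--Yin splitting (DYS) on convex problems by bounding the maximum modulus of a planar set built from scaled relative graphs. We show that, under an explicit condition on the parameters, the exact worst-case rate is the maximum modulus of the \emph{real} points of this set, and we give a one-variable formula for it. For all parameters, the worst-case rate is strictly below the best possible Lipschitz constant unless the maximum modulus is attained on the real axis.
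\end{abstract}

\section{Introduction}
We study the problem
\[
\underset{x\in\cH}{\text{minimize}}\quad f(x)+g(x)+h(x)
\]
on a real Hilbert space $\cH$, with $f,g,h$ convex, closed, and proper (CCP) and $h$ smooth. Given a step size $\alpha>0$ and an averaging parameter $\lambda>0$, Davis--Yin splitting (DYS) \cite{DY} iterates the operator
\[
T=I-\lambda\prox_{\alpha g}+\lambda\prox_{\alpha f}\bigl(2\prox_{\alpha g}-I-\alpha\nabla h\,\prox_{\alpha g}\bigr).
\]

The best analytical linear rates we know of are those of Yi and Ryu \cite{YR}, which bound the Lipschitz constant of $T$ using scaled relative graphs (SRG). Even the tight Lipschitz constant, however, describes a single step. One convex problem need not be able to repeat its worst step, so the iteration can be faster than any such analysis predicts.

In this paper, we determine the worst-case rate of the iteration itself. Our formula covers every pair $(\alpha,\lambda)$ with $\lambda<2-\alpha L_h/2$, where $L_h$ is the smoothness constant of $h$, once the total strong convexity is below an explicit threshold. We also characterize, for all parameters, when the tight Lipschitz constant can be improved upon.

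\subsection{Prior works}
DYS contains forward-backward splitting and Douglas--Rachford splitting (DRS) as special cases, and it converges for $\lambda<2-\alpha L_h/2$ \cite{DY,AT}. Exact sublinear rates are studied by Nguyen, Suh, Jiang, and Ma \cite{NSJM}. Analytical linear rates were given by Davis and Yin \cite{DY} and by Condat and Richt\'arik \cite{CR}. Lee, Yi, and Ryu \cite{LYR} used the SRG of Ryu, Hannah, and Yin \cite{RHY} to express the tight Lipschitz constant as the maximum modulus of a polynomial. Yi and Ryu \cite{YR} estimated this maximum for convex problems and suggested optimizing a free parameter in their proof. Tight contraction factors can also be computed by semidefinite programming \cite{RTBG,WFCP}, and \cite{RTBG} gives closed forms for DRS.

Analyses that link consecutive steps through function values appear in the work of Lessard, Recht, and Packard \cite{LRP} and of Taylor, Van Scoy, and Lessard \cite{TVL}. Upadhyaya, Banert, Taylor, and Giselsson \cite{UBTG} search numerically for such Lyapunov functions, including for DYS. Our Lyapunov function is an explicit one of this kind, and we combine inequalities with multipliers as in \cite{RTBG}. Recently, Pokutta and Stellato \cite{PS} determined the worst-case asymptotic rate of Nesterov's method using self-similar trajectories. Trajectories of that type also appear in our proof of Theorem~\ref{thm:dich} and in Section~\ref{sec:disc}.

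\subsection{Preliminaries}
\paragraph{Function classes}
Let $\cF_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth CCP functions, where $\mu=0$ or $L=\infty$ removes the corresponding requirement. As in \cite{YR}, we take $f\in\cF_{\mu_f,L_f}$, $g\in\cF_{\mu_g,L_g}$, and $h\in\cF_{\mu_h,L_h}$ with
\[
0\le\mu_f<L_f\le\infty,\qquad 0\le\mu_g<L_g\le\infty,\qquad 0\le\mu_h<L_h<\infty .
\]
With $1/\infty=0$, set $\mu=\mu_f+\mu_g+\mu_h$ and
\begin{gather*}
a_1=\frac1{1+\alpha\mu_f},\quad a_2=\frac1{1+\alpha L_f},\quad
b_1=\frac1{1+\alpha\mu_g},\quad b_2=\frac1{1+\alpha L_g},\\
C_f=\frac{a_1+a_2}2,\quad R_f=\frac{a_1-a_2}2,\quad
C_g=\frac{b_1+b_2}2,\quad R_g=\frac{b_1-b_2}2,\\
k=2-\frac{\alpha(L_h+\mu_h)}2,\quad r=\frac{\alpha(L_h-\mu_h)}2,\quad
M=\frac{a_1a_2}{C_f},\quad \bar w=\alpha\mu a_1b_1 .
\end{gather*}
Note that $M<C_f$. In a \emph{quadratic instance}, $f,g,h$ are quadratic forms, allowed to be $+\infty$ off a subspace when the smoothness constant is infinite. Then $T$ is linear.

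\paragraph{Worst-case rate}
Define
\[
\Gamma_N=\sup\frac{\norm{T^Ns^0-s^\star}}{\norm{s^0-s^\star}},\qquad
\rho_\star=\lim_{N\to\infty}\Gamma_N^{1/N}=\inf_{N\ge1}\Gamma_N^{1/N}.
\]
The supremum is over all $\cH$, all $f,g,h$ in the classes above, all fixed points $s^\star$ of $T$, and all $s^0\neq s^\star$. The limit equals the infimum because $\Gamma_N$ is submultiplicative.

\paragraph{The SRG bound}
Write $\Di(c,R)=\{z\in\C:|z-c|\le R\}$. The SRGs of $\prox_{\alpha f}$, $\prox_{\alpha g}$, and $2I-\alpha\nabla h$ lie in $\Di(C_f,R_f)$, $\Di(C_g,R_g)$, and $\Di(k,r)$, respectively. Let $\cZ$ be the set of values of
\[
\zeta(z_f,z_g,z_h)=1-\lambda z_f-\lambda z_g+\lambda z_hz_fz_g
\]
on the product of these three disks. This is the set studied in \cite{YR}, with the last variable reparametrized. Put
\[
\rho_\C=\max_{z\in\cZ}|z|,\qquad \rho_\R=\max_{z\in\cZ\cap\R}|z| .
\]

\begin{fact}[Corollary 2.2 of \cite{LYR}, as applied in \cite{YR}]\label{fact:srg}
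For all $\alpha,\lambda>0$ and all $f,g,h$ in the classes above, $T$ is $\rho_\C$-Lipschitz.
\end{fact}

\paragraph{Moreau decompositions}
Proximal operators are exactly the nonexpansive gradients of convex functions \cite{Moreau}. Subtracting a quadratic, translating, and rescaling gives the following statement.

\begin{fact}\label{fact:moreau}
Let $\Psi\in\cF_{p_2,p_1}$ with $0\le p_2<p_1<\infty$, and let $v^\star\in\cH$. There is a CCP function $\phi\ge\phi(0)=0$ such that, for every $v\in\cH$,
\[
\nabla\Psi(v^\star+v)-\nabla\Psi(v^\star)=p_1c+p_2d,\qquad c=\prox_\phi(v),\quad d=v-c\in\partial\phi(c).
\]
Moreover, $\phi^*\ge\phi^*(0)=0$, $c\in\partial\phi^*(d)$, and $\phi(c)+\phi^*(d)=\ip{c,d}$.
\end{fact}

This applies to $\nabla h$. It also applies to $\prox_{\alpha g}$, which is the gradient of $(\alpha g+\frac12\norm{\cdot}^2)^*\in\cF_{b_2,b_1}$, and likewise to $\prox_{\alpha f}$.

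\section{Exact rates of DYS for convex optimization problems}
For $\vartheta>C_f$ and $b,b'\in\R$, define
\[
e(b)=b-\vartheta(kb-1),\qquad
G(b,b')=\vartheta(\vartheta-M)\left[(kb-1)(kb'-1)+\frac{C_fr^2bb'}{\vartheta-C_f}\right].
\]
For $i,j\in\{1,2\}$, write $e_i=e(b_i)$, $G_{ij}=G(b_i,b_j)$, and
\[
w_i(\vartheta)=e_i-\sqrt{G_{ii}} .
\]
Note that $G_{ii}>0$. Our main result is the following.

\begin{theorem}\label{thm:exact}
Assume $\mu>0$, $\min\{L_f,L_g\}<\infty$, and
\begin{equation}\label{eq:hyp}
\alpha\mu\le\frac1{10},\qquad 0<\lambda\le2-\alpha\left(\frac{L_h}2+\sqrt{\mu L_h}+4\mu\right).
\end{equation}
Then
\[
w_\star=\max_{\vartheta>C_f}\min\{w_1(\vartheta),w_2(\vartheta)\}
\]
is attained and positive, and
\[
\rho_\star=\rho_\R=1-\lambda w_\star .
\]
More precisely, $\rho_\star^N\le\Gamma_N\le K\rho_\star^N$ with $K$ independent of $N$, and a quadratic instance on $\R^2$ realizes the lower bound.
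\end{theorem}

The first two assumptions are necessary for a linear rate, since otherwise $1\in\cZ$. For the unaveraged iteration $\lambda=1$, condition \eqref{eq:hyp} holds for every $\alpha\le1/L_h$ as soon as $L_h\ge16\mu$. The upper bound comes from the next theorem, which can also be applied when \eqref{eq:hyp} fails.

\begin{theorem}\label{thm:cert}
Let $\alpha,\lambda>0$, $\vartheta>C_f$, and $0<w\le\min\{w_1(\vartheta),w_2(\vartheta)\}$. Write $\ell_i=e_i-w>0$. If
\begin{equation}\label{eq:cert}
\lambda\max\{e_1,e_2\}\le1\qquad\text{and}\qquad \ell_1\ell_2-G_{12}\ge w|e_1-e_2|,
\end{equation}
then
\[
\Gamma_N\le\sqrt{\frac{\max\{\ell_1,\ell_2\}}{\min\{\ell_1,\ell_2\}}}\,(1-\lambda w)^N\qquad\text{for all }N.
\]
If, in addition, $\vartheta$ is a local maximizer of $\min\{w_1,w_2\}$ with value $w$, then $\rho_\star=\rho_\R=1-\lambda w$.
\end{theorem}

The last theorem places no restriction on the parameters.

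\begin{theorem}\label{thm:dich}
For all $\alpha,\lambda>0$, we have $\rho_\R\le\rho_\star\le\rho_\C=\Gamma_1$. Furthermore, $\rho_\star<\rho_\C$ if and only if $\rho_\R<\rho_\C$.
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:exact}, \ref{thm:cert}, and \ref{thm:dich}}
Replacing $(f,g,h)$ by $(\alpha f,\alpha g,\alpha h)$, we assume $\alpha=1$ in this subsection. For a tuple $X=(s,x,t,y)$ of vectors in a Hilbert space, define $s^+=s-\lambda x+\lambda y$ and
\begin{gather*}
q_g=R_g^2\norm s^2-\norm{x-C_gs}^2,\qquad q_h=r^2\norm x^2-\norm{s+t-kx}^2,\\
q_f=R_f^2\norm t^2-\norm{y-C_ft}^2=-\norm y^2+2C_f\ip{y,t}-a_1a_2\norm t^2 .
\end{gather*}
Call $X$ \emph{admissible} if $q_f,q_g,q_h\ge0$. The \emph{record} of a DYS step from $s$ is the tuple with $x=\prox_g(s)$, $t=2x-s-\nabla h(x)$, and $y=\prox_f(t)$, so that $s^+=Ts$. By Fact~\ref{fact:moreau}, the difference of two records is admissible.

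We begin with four facts about admissible tuples.

\begin{fact}\label{fact:tuple}
Every admissible tuple is a record of a quadratic instance on its span, and so satisfies $\norm{s^+}\le\rho_\C\norm s$. A complex number $z$ lies in $\cZ$ if and only if some admissible tuple in $\R^2=\C$ has $s\ne0$ and $s^+=zs$. For real $z$, such a tuple in any Hilbert space suffices. In particular, $\Gamma_1=\rho_\C$ and $\Gamma_N\ge\rho_\R^N$.
\end{fact}

\begin{proof}
If $\norm{v'-Cv}\le R\norm v$, then $v'=(CI+R'Q)v$ for some $R'\in[0,R]$ and some symmetric orthogonal $Q$. This matrix is symmetric with spectrum in $[C-R,C+R]$. Applying this to the pairs $(s,x)$, $(x,s+t)$, and $(t,y)$ gives the maps $\prox_g$, $2I-\nabla h$, and $\prox_f$ of a quadratic instance. Fact~\ref{fact:srg} then gives the norm bound.

In $\C$, admissibility means $x=z_gs$, $s+t=z_hx$, and $y=z_ft$ with $z_f,z_g,z_h$ in their disks. In that case $s^+=\zeta(z_f,z_g,z_h)s$. Finally, if $s^+=zs$ with $z$ real, then $y\in\operatorname{span}\{s,x\}$, and projecting $t$ onto this span decreases neither $q_f$ nor $q_h$.
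\end{proof}

\begin{fact}\label{fact:elim}
Let $\vartheta>C_f$, $m=\vartheta R_f^2/(\vartheta-C_f)$, $\gamma=(m-R_f^2)/(m+a_1a_2)>0$, and $t_0=kx-s$. The maximum of $q_f+mq_h$ over $t$ is
\[
\Phi_\vartheta(s,x,y)=\gamma\left[\vartheta(\vartheta-M)\left(\norm{t_0}^2+\frac{C_fr^2}{\vartheta-C_f}\norm x^2\right)-\norm{y-\vartheta t_0}^2\right].
\]
At the maximizer $\hat t$, we have $y-C_f\hat t=\gamma(y-\vartheta t_0)$ and $\partial_\vartheta\Phi_\vartheta=m'(\vartheta)q_h$, where $m'(\vartheta)\ne0$.
\end{fact}

\begin{proof}
The function is a strictly concave quadratic in $t$. It is maximized at $\hat t=(C_fy+mt_0)/(m+a_1a_2)$, with value
\[
\frac{\norm{C_fy+mt_0}^2}{m+a_1a_2}-\norm y^2-m\norm{t_0}^2+mr^2\norm x^2 .
\]
The formulas for $\Phi_\vartheta$ and $y-C_f\hat t$ follow from
\[
a_1a_2=C_f^2-R_f^2,\qquad \vartheta=\frac{C_fm}{m-R_f^2},\qquad m+a_1a_2=\frac{C_f^2(\vartheta-M)}{\vartheta-C_f}.
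\]
The derivative formula holds because the gradient in $t$ vanishes at $\hat t$.
\end{proof}

\begin{fact}\label{fact:lower}
If $\min\{w_1,w_2\}$ has a local maximum at $\vartheta_0>C_f$ with value $w$, then $1-\lambda w\in\cZ$.
\end{fact}

\begin{proof}
Let
\[
\Phi^i(\vartheta)=\Phi_\vartheta(1,b_i,b_i-w)=\gamma\,(w-w_i)\bigl(\sqrt{G_{ii}}+e_i-w\bigr).
\]
Call $i$ active if $w_i(\vartheta_0)=w$. For active $i$, the function $\Phi^i$ vanishes at $\vartheta_0$ and has derivative $-2\gamma\sqrt{G_{ii}}\,w_i'$ there. By local maximality, these derivatives are neither all positive nor all negative. Hence there are weights $\pi_1,\pi_2\ge0$, summing to one and supported on the active indices, such that $\pi_1\Phi^1+\pi_2\Phi^2$ and its derivative vanish at $\vartheta_0$. In $\R^2$, take
\begin{equation}\label{eq:worst}
s=(\sqrt{\pi_1},\sqrt{\pi_2}),\qquad x=(b_1\sqrt{\pi_1},b_2\sqrt{\pi_2}),\qquad y=x-ws,\qquad t=\hat t,
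\end{equation}
with $\hat t$ computed at $\vartheta_0$. Then $\Phi_\vartheta(s,x,y)=\pi_1\Phi^1+\pi_2\Phi^2$. Fact~\ref{fact:elim} gives $q_h=0$ and then $q_f=0$. Also $q_g=0$, since $|b_i-C_g|=R_g$. As $s^+=(1-\lambda w)s$, Fact~\ref{fact:tuple} applies.
\end{proof}

\begin{fact}\label{fact:extremal}
If an admissible tuple satisfies $\norm{s^+}=\rho_\C\norm s$, then $q_f=q_g=q_h=0$. If also $x\ne0$, then $s^+\in\operatorname{span}\{s,x,t\}$.
\end{fact}

\begin{proof}
Choose $k'\in[k-r,k+r]$ with $a_1k'\ne1$. The scalar tuples
\[
(0,0,0,1),\qquad(0,0,1,a_1),\qquad(0,1,k',a_1k')
\]
have $s=0$ and $s^+\ne0$. They violate only $q_f\ge0$, only $q_h\ge0$, and only $q_g\ge0$, respectively. If one of these inequalities were strict for the given tuple, its direct sum with a small multiple of the corresponding scalar tuple would be admissible with $\norm{s^+}>\rho_\C\norm s$. This contradicts Fact~\ref{fact:tuple}.

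Now let $x\neq0$ and $v=s-\lambda x+\lambda C_ft$. The maximum of $\norm{s^+}$ over admissible $y$ is $\norm v+\lambda R_f\norm t$. If $v\ne0$, it is attained only when $s^+$ is a multiple of $v$, as claimed. Suppose $v=0$. We may assume the space has dimension at least two. The ball of admissible $t$ has radius $r\norm x>0$, so it contains a point $t+u$ off the segment $[0,t]$. At this point, the maximum over $y$ is
\[
\lambda C_f\norm u+\lambda R_f\norm{t+u}\ge\lambda R_f(\norm u+\norm{t+u})>\lambda R_f\norm t=\rho_\C\norm s,
\]
again a contradiction.
\end{proof}

We prove Theorem~\ref{thm:cert} first, since Theorem~\ref{thm:exact} relies on it.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $\rho=1-\lambda w$, which lies in $(0,1)$ because $0<w<e_i\le1/\lambda$. Let $(s,x,t,y)$ be a record minus the record at $s^\star$. Fact~\ref{fact:moreau}, applied to $\prox_g$ at $s^\star$, gives
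\[
s=c+d,\qquad x=b_1c+b_2d,\qquad d\in\partial\phi(c).
\]
Likewise $s^+=c^++d^+$, with the same $\phi$. Put $\delta=x-y-ws$ and $\kappa=|\ell_1-\ell_2|$. Then
\[
s^+=\rho s-\lambda\delta,\qquad y-\vartheta t_0=\ell_1c+\ell_2d-\delta .
\]
The tuple is admissible, so $\Phi_\vartheta\ge0$. That is,
\begin{equation}\label{eq:ball}
\norm{\ell_1c+\ell_2d-\delta}^2\le G_{11}\norm c^2+2G_{12}\ip{c,d}+G_{22}\norm d^2 .
\end{equation}
Since $\ell_i^2\ge G_{ii}$ and $\ip{c,d}\ge0$, the second condition of \eqref{eq:cert} yields
\begin{equation}\label{eq:key}
2\ip{\delta,\ell_1c+\ell_2d}\ge\norm\delta^2+2w\kappa\ip{c,d}.
\end{equation}

The remaining argument is symmetric under exchanging $(c,\phi,\ell_1)$ with $(d,\phi^*,\ell_2)$. So assume $\ell_1\ge\ell_2$, which gives $\ell_1c+\ell_2d=\ell_1s-\kappa d$. We have
\[
2\lambda\rho\ip{\delta,s}=\rho^2\norm s^2-\norm{s^+}^2+\lambda^2\norm\delta^2 .
\]
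By Young's inequality and $d\in\partial\phi(c)$,
\begin{align*}
-2\lambda\rho\ip{\delta,d}
&=2\rho\ip{d^+,d}-2\rho^2\norm d^2+2\rho\ip{c^+-c,d}+2\rho\lambda w\ip{c,d}\\
&\le\norm{d^+}^2-\rho^2\norm d^2+2\rho\bigl(\phi(c^+)-\phi(c)\bigr)+2\rho\lambda w\ip{c,d}.
\end{align*}
Multiply \eqref{eq:key} by $\lambda\rho$ and insert these two relations. The terms in $\ip{c,d}$ cancel. In terms of
\[
V(s)=\ell_1\norm s^2-\kappa\norm d^2-2\kappa\rho\,\phi(c),
\]
the result is
\[
V(s^+)\le\rho^2V(s)-2\kappa\rho(1-\rho^2)\phi(c)-\lambda(1-\lambda e_1)\norm\delta^2\le\rho^2V(s).
\]
Since $0\le\phi(c)\le\ip{c,d}$, we have $\ell_2\norm s^2\le V(s)\le\ell_1\norm s^2$. This proves the bound on $\Gamma_N$. The last assertion follows from Facts~\ref{fact:tuple} and~\ref{fact:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\sigma=\sqrt{2\mu r}$ and $\Lambda=2-r-\sigma-4\mu$. Since $2r\le L_h$, condition \eqref{eq:hyp} gives $0<\lambda\le\Lambda<k<2$. Write
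\[
\chi=\frac1\vartheta,\qquad \eta=\frac1{C_f}-\chi,\qquad \beta=\frac{R_f}{C_f},\qquad \tau=k-\frac1{b_1}=1-r-\mu_g-\mu_h .
\]
Then $\eta$ ranges over $(0,1/C_f)$, and $1-M\chi=\beta^2+M\eta$. For $w\in\R$, let
\[
n(b,b')=(e(b)-w)(e(b')-w)-G(b,b'),\qquad n_{ij}=n(b_i,b_j).
\]
Expanding gives
\begin{equation}\label{eq:n}
\chi\,n(b,b)=\chi(b-w)^2-2(b-w)(kb-1)+M(kb-1)^2-\frac{(1-M\chi)r^2b^2}{\eta}.
\end{equation}
At $b=b_1$, with $u=1-w/b_1$, this becomes
\begin{equation}\label{eq:n11}
\frac{\chi\,n_{11}}{b_1^2}=\frac{\bigl(u-a_1(\tau+r)\bigr)\bigl(u-a_2(\tau-r)\bigr)}{C_f}-\frac{(\eta u-\beta r)^2}{\eta}.
\end{equation}

\emph{Step 1: positivity and a reduction.}
For $w=\bar w$, we have $u=a_1(\tau+r)>0$. Then \eqref{eq:n11} gives $n_{11}\le0$, so $w_1(\vartheta)\le\bar w$ for all $\vartheta$. Take $\eta=\beta r/u$. It is less than $1/C_f$ because $R_fr<a_1(1-2\mu)\le u$. At the corresponding point $\vartheta_1$, we have $n_{11}=0$ and
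\[
\chi(e_1-\bar w)/b_1=\chi u-\tau=\beta\tau+r\ge\beta(\tau+r)>0 .
\]
Thus $w_1(\vartheta_1)=\bar w$. The function $b\mapsto e(b)-\sqrt{G(b,b)}$ is concave, and its value at $0$ is $\vartheta-\sqrt{\vartheta(\vartheta-M)}\ge M/2$. Therefore
\[
w_2(\vartheta_1)\ge\frac{b_2}{b_1}\bar w+\Bigl(1-\frac{b_2}{b_1}\Bigr)\frac M2>0 .
\]
If $M\ge2\bar w$, it follows that $w_\star=\bar w$, attained at $\vartheta_1$. In that case, increase $L_f$ until $M=2/(2+\mu_f+L_f)$ equals $2\bar w$. This preserves $w_\star$ and the hypotheses, and it does not decrease $\Gamma_N$. So it suffices to prove attainment and the upper bound when $M\le2\bar w$.

\emph{Step 2: locating the maximizer.}
Let $\nu=M/(2a_1)\le\mu$. Then $\beta=1-2\nu$ and $1/C_f=2(1+\mu_f)(1-\nu)$. Suppose $w_1(\vartheta)\ge0$. Equation \eqref{eq:n11} with $w=0$ gives
\begin{equation}\label{eq:B}
\frac{(\eta-\beta r)^2}\eta\le B:=2\mu\bigl[1-\nu+\nu a_1(r-\tau)\bigr].
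\end{equation}
Since $r-\tau\le\min\{2r,3\}$, we have $B\le2\mu(1+2\nu\min\{r,1\})$. Hence $B\beta\le2\mu$ and $\beta r+B\le r+2\mu$. By \eqref{eq:B}, $\eta$ lies between the numbers $\beta r+B/2\pm\sqrt{B^2/4+B\beta r}$, whose product is $\beta^2r^2$. Consequently,
\begin{equation}\label{eq:eta}
\eta\ge\beta r-\sigma,\qquad \max\{\eta,\beta^2r^2/\eta\}\le r+2\mu+\sigma<2-2\mu,
\end{equation}
and so
\begin{equation}\label{eq:chi}
\Lambda\le\chi\le2+2\mu_f-r+\sigma+2\nu(r-1).
\end{equation}
Both $\eta$ and $\chi$ are bounded away from zero, so $\{w_1\ge0\}$ is a compact subset of $(C_f,\infty)$. By Step 1, $w_\star$ is attained in this set and $0<w_\star\le\mu$. Fix a maximizer $\vartheta$ and let $w=w_\star$.

\emph{Step 3: the first condition of \eqref{eq:cert}.}
The function $e$ is affine, with $e(0)=1/\chi\le1/\Lambda$ and $e_1=b_1(1-\tau/\chi)$. It therefore suffices to show $1-\tau/\chi\le1/\Lambda$, that is, $\chi(\Lambda-1)\le\Lambda\tau$. Write $\tau=\Lambda-1+D$, where $D=\sigma+3\mu+\mu_f$. If $\Lambda\le1$, then $\chi(\Lambda-1)\le\Lambda(\Lambda-1)\le\Lambda\tau$. If $\Lambda>1$, then $r<1$, so \eqref{eq:chi} gives $\chi\le\Lambda+2D$. Using $\Lambda<2$,
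\[
\chi(\Lambda-1)\le\Lambda(\Lambda-1)+2D(\Lambda-1)\le\Lambda\tau .
\]

\emph{Step 4: the second condition of \eqref{eq:cert}.}
We have $\ell_i\ge\sqrt{G_{ii}}$ and $G_{12}^2\le G_{11}G_{22}$, so all $n_{ij}$ are nonnegative. Since $n$ is symmetric and affine in each argument,
\[
n_{12}^2-n_{11}n_{22}=(b_1-b_2)^2\Delta,
\]
where $4\Delta$ is the discriminant of the quadratic $n(b,b)$. From \eqref{eq:n},
\[
\chi^2\Delta=(1-M\chi)Q,\qquad Q=(1-wk)^2+\frac{r^2}\eta(\chi w^2-2w+M).
\]
By \eqref{eq:eta} and $\mu\le1/10$,
\[
\beta^2Q\ge(1-2\mu)^4-4\mu(1-\mu)\ge0.0496 .
\]
On the other hand, $\chi,k\in(0,2.2)$, so $w^2(\chi-k)^2\le0.0484$. As $1-M\chi\ge\beta^2$, we obtain $\chi^2\Delta\ge w^2(\chi-k)^2$. Hence
\[
n_{12}\ge(b_1-b_2)\sqrt\Delta\ge w(b_1-b_2)|1-\vartheta k|=w|e_1-e_2| .
\]

Theorem~\ref{thm:cert} now gives $\Gamma_N\le K(1-\lambda w_\star)^N$. Facts~\ref{fact:lower} and~\ref{fact:tuple}, applied with the original $L_f$, give $1-\lambda w_\star\in\cZ$ and a quadratic instance on $\R^2$ with this eigenvalue.
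\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Facts~\ref{fact:srg} and~\ref{fact:tuple} give the chain of inequalities. It remains to assume $\rho_\star=\rho_\C=:\rho$ and deduce $\rho_\R=\rho$. Note that $\rho>0$ and $\Gamma_N=\rho^N$ for all $N$.

\emph{Step 1: a self-similar limit.}
For each $N$, choose an instance and a trajectory whose distance to a fixed point is $1$ initially and at least $(1-1/N)\rho^N$ after $N$ steps. Let $X_N^j$ be $\rho^{-j}$ times the difference between the record of step $j$ and the record at the fixed point. The norm of its first entry is nonincreasing in $j$, so it lies in $[1-1/N,1]$ for $j\le N$. By admissibility, all entries are bounded uniformly in $j$ and $N$.

Along a subsequence, the $4\times4$ matrices of averaged inner products
\[
\frac1N\sum_{l=0}^{N-1}\ip{X_N^{l+i},X_N^{l+j}}
\]
converge for all $i,j\ge0$. The limits depend only on $i-j$ and define a positive semidefinite kernel on $\mathbb Z\times\{1,2,3,4\}$. In the Hilbert space of this kernel, the shift is an orthogonal operator $U$, and the limits equal $\ip{U^iX,U^jX}$ for a tuple $X=(s,x,t,y)$.

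Homogeneous quadratic inequalities that hold at every time pass to this limit. Thus $\norm s=1$ and $s^+=\rho Us$, and the tuples $X$ and $X-\rho^jU^jX$, $j\ge1$, are admissible. Because $U$ is orthogonal, Fact~\ref{fact:extremal} applies to all of them. So $q_f,q_g,q_h$ vanish on these tuples and their shifts. By polarization,
\begin{equation}\label{eq:null}
q_f=q_g=q_h=0\quad\text{on the closed linear span of }\{U^jX:j\in\mathbb Z\}.
\end{equation}

\emph{Step 2: using convexity.}
Define $c,d$ by $s=c+d$ and $x=b_1c+b_2d$, so that $q_g=4R_g^2\ip{c,d}$. Along an actual trajectory, Fact~\ref{fact:moreau} and the Fenchel--Young inequality give
\[
\ip{c^l,d^{l+j}}\le\phi(c^l)+\phi^*(d^{l+j})\le\ip{c^l,d^l}+\ip{c^{l+j},d^{l+j}}.
\]
In the limit, $\rho^j\ip{c,U^jd}\le(1+\rho^{2j})\ip{c,d}=0$ for all $j\in\mathbb Z$. By \eqref{eq:null}, $\ip{c,U^jd}+\ip{c,U^{-j}d}=0$. Hence $\ip{c,U^jd}=0$ for all $j$.

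The same argument applies to $h$. Define $c',d'$ by $x=c'+d'$ and $s+t=(k-r)c'+(k+r)d'$. Then $q_h=4r^2\ip{c',d'}$, and we obtain $\ip{c',U^jd'}=0$ for all $j$. The skew form $\ip{\cdot,(U-U^{-1})\cdot}$ therefore vanishes on $\operatorname{span}\{c,d\}$ and on $\operatorname{span}\{c',d'\}$. In particular,
\begin{equation}\label{eq:perp}
(U-U^{-1})x\perp\operatorname{span}\{s,x,t\}.
\end{equation}

\emph{Step 3: finding a real point.}
If $x=0$, admissibility forces $b_2=0$ and $t=-s$. Then
\[
\rho=\norm{s+\lambda y}\le|1-\lambda C_f|+\lambda R_f=\max_i|\zeta(a_i,0,k)|\le\rho_\R .
\]
If $x\ne0$, Fact~\ref{fact:extremal} gives $Us\in\operatorname{span}\{s,x,t\}$. By \eqref{eq:perp},
\[
0=\ip{Us,(U-U^{-1})x}=\ip{s-U^2s,x}=\frac{b_1}2\norm{c-U^2c}^2+\frac{b_2}2\norm{d-U^2d}^2 .
\]
So $U^2x=x$. Let $E_\pm$ be the orthogonal projection onto $\ker(U\mp I)$. Then $E_\pm x\ne0$ for at least one sign. By the mean ergodic theorem, $E_\pm$ is a strong limit of polynomials in $U$, so $E_\pm X$ is admissible by \eqref{eq:null}. Its first entry is nonzero because its second entry is, and $E_\pm s^+=\pm\rho E_\pm s$. Fact~\ref{fact:tuple} gives $\pm\rho\in\cZ$ for this sign.
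\end{proof}

\subsection{Comparison with previous results}

\paragraph{Comparison with Yi and Ryu \cite{YR}}
Theorems 1 and 2 of \cite{YR} are upper bounds on $\rho_\C$, and the one-step semidefinite program of \cite{RTBG} computes $\Gamma_1=\rho_\C$ for these classes. The rate in Theorem~\ref{thm:exact} is never larger than any of these. It is strictly smaller than all of them when, for example,
\[
L_g=\infty,\qquad a_2\le\bar w,\qquad (1-kC_f)(1-kC_g)\ne r^2C_fC_g .
\]

To see this, note that $b_2=0$ and $(e_2-a_2)^2-G_{22}=a_2^2(1-\vartheta/C_f)<0$. So $w_\star<a_2$. For real arguments, checking the endpoints of the three intervals shows that $\zeta\le1-\lambda a_2$. The tuple \eqref{eq:worst} therefore does not lie in a line, which forces $\pi_1,\pi_2>0$ and $w_1=w_2$. If $\vartheta k=1$, then $e_1=e_2$ and hence $G_{11}=G_{22}$, which is the excluded equation. Thus $\ell_1\ne\ell_2$, and
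\[
y-C_ft=\gamma(\ell_1\sqrt{\pi_1},\ell_2\sqrt{\pi_2})
\]
is not parallel to $s^+=\rho_\star s$. A small rotation of $y$ about $C_ft$ preserves admissibility and increases $\norm{s^+}$. Hence $\rho_\C>\rho_\star$.

The numerical difference can be small. For $\alpha=\lambda=1$, $f\in\cF_{0,19}$, $g\in\cF_{1/16,\infty}$, and $h\in\cF_{0,1}$, the exact rate is about $0.9505$, while \cite{YR} gives about $0.9512$.

\paragraph{Comparison when no contraction factor exists}
The difference can also decide whether linear convergence is proved at all. Let $\alpha=\lambda=1$, $f\in\cF_{0,L}$ with $98\le L<\infty$, $g\in\cF_{4,\infty}$, and $h\in\cF_{0,5}$. Take $z_g=(1+i)/10$ and $z_h=-3$, and maximize over $z_f\in\Di(50/99,49/99)$. This gives
\[
\rho_\C\ge\Bigl|1-z_g-\frac{50}{99}(1+3z_g)\Bigr|+\frac{49}{99}|1+3z_g|>1.01 .
\]
Now take $\vartheta=0.7$ and $w=M/2=1/(L+2)\le0.01$. Then $e_1=0.97$, $e_2=0.7$, $G_{11}\le0.96^2$, and $G_{12}\le0.539$. So $w\le\min\{w_1,w_2\}$ and \eqref{eq:cert} holds. Theorem~\ref{thm:cert} and the point $1-a_2\in\cZ$ give
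\[
\Bigl(1-\frac1{L+1}\Bigr)^N\le\Gamma_N\le1.2\Bigl(1-\frac1{L+2}\Bigr)^N .
\]

\paragraph{Comparison with rates for DRS}
Let $h=0$, so that $k=2$ and $r=0$. Take $\vartheta=C_f$ and omit the fraction in $G$. Then \eqref{eq:ball} is the inequality $q_f\ge0$, so the upper bound of Theorem~\ref{thm:cert} still holds when $\ell_1,\ell_2>0$.

Let $f\in\cF_{0,L_f}$ and $g\in\cF_{\mu_g,\infty}$, with $0<\varepsilon=\sqrt{\mu_g/L_f}\le1/2$. Choose
\[
\alpha=\frac1{\sqrt{\mu_gL_f}},\qquad w=\frac\varepsilon{1+\varepsilon},\qquad\lambda=\frac2{1+w}.
\]
Then $\ell_2=(1-w)/2$, $\ell_1=(1-2w)\ell_2$, $G_{ii}=\ell_i^2$, $G_{12}=-\ell_1\ell_2$, and $\lambda e_2=1$. Condition \eqref{eq:cert} reduces to $w\le1/3$, which holds. Hence
\[
\Gamma_N\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\Bigl(\frac1{1+2\varepsilon}\Bigr)^N .
\]

This is the optimal worst-case rate over all constant $(\alpha,\lambda)$. Indeed, $\cZ$ always contains $1-\lambda$ and $1-\lambda w'$, where $w'=\min\{a_2,1-b_1\}\le w$. Thus $\rho_\R\ge(1-w)/(1+w)=1/(1+2\varepsilon)$, with equality only at the parameters above.

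At those parameters, take $c\perp d$ with $\norm c^2=(1+\varepsilon)/4$ and $\norm{c+d}=1$. Maximizing $\norm{s^+}$ over $y$ gives $\rho_\C\ge\sqrt{1+\varepsilon}/(1+2\varepsilon)$. So the tight contraction factors of \cite{RTBG} exceed the optimal rate for every $(\alpha,\lambda)$. The earlier rate of Giselsson \cite[Theorem 5.6]{Gis} is $1/(1+\varepsilon)$. The schemes of \cite{BR,BRT} modify the iteration and are not subject to our lower bound.

\section{Discussion and conclusion}\label{sec:disc}
The SRG records how an operator acts on two points, and this determines the worst single step of DYS. Convexity also relates two different steps and the solution. Under \eqref{eq:hyp}, one such relation for $g$ is enough to remove every non-real point of $\cZ$ from the rate.

Outside the conditions of Theorems~\ref{thm:exact} and~\ref{thm:cert}, we have not determined $\rho_\star$ when $\rho_\R<\rho_\C$, and the strict improvement in Theorem~\ref{thm:dich} is not quantitative. The identity $\rho_\star=\rho_\R$ does require some condition, as the following example shows.

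Take $\alpha=\lambda=1$, $f\in\cF_{0,1}$, $g\in\cF_{1,\infty}$, and $h=0$. The instances are given by $\prox_f=(I+P_1)/2$ and $\prox_g=(I-P_2)/2$ with arbitrary proximal operators $P_1,P_2$, and then $Ts=(s+P_1(-P_2s))/2$. The set $\cZ$ consists of the numbers $(1-p_1p_2)/2$ with $p_1,p_2\in\Di(1/2,1/2)$. Such a product $p_1p_2$ is never negative, so $\rho_\R=1/2$.

Let $p=\epsilon e^{i\pi/3}$ with $\epsilon>0$ small, and let $z=(1-p^2)/2$, so that $1/2<|z|<1$. In $\R^2=\C$, define
\[
c_j=pz^j,\qquad d_j=(1-p)z^j,\qquad \phi(v)=\sup_{j\ge0}\bigl\{\ip{d_j,v}-\tfrac12\ip{c_j,d_j}\bigr\}.
\]
Then $\phi\ge\phi(0)=0$. With $\psi=\arg(p(1-\bar p))$, the supremum at $v=c_l$ is attained at $j=l$ provided that
\[
\cos(\psi+n\arg z)\le\cos\psi\,\cosh(n\log|z|)\qquad\text{for all }n\in\mathbb Z .
\]
The left side is at most $\cos\psi+|n\arg z|$, and the right side is at least $(1+\frac12n^2\log^2|z|)\cos\psi$. Since $\psi\to\pi/3$, $\arg z\to0$, and $|z|\to1/2$ as $\epsilon\to0$, the inequality holds for small $\epsilon$. Hence $\prox_\phi(z^j)=pz^j$.

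Choosing $P_2=\prox_\phi$ and $P_1(v)=-p\,\prox_\phi(-v/p)$, which is again a proximal operator, gives $Tz^j=z^{j+1}$. Thus $\rho_\star\ge|z|>\rho_\R$. By compactness, the strict inequality persists for the class $h\in\cF_{0,L_h}$ with small $L_h>0$. A formula for $\rho_\star$ valid for all parameters must therefore account for such spirals.

\end{document}
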